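# Empirical Depth Processes by a Monotonicity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of Arcones, Cui and Zuo (2006) on suprema of weakly convergent processes with well separated maximizers, and of their limit theorems for the projection depth and generalized halfspace depth processes. The approximation error is written exactly as a continuous functional that decreases in $n^{1/2}$. This replaces the almost sure representation theorem, and no delta method or truncation of the index set is needed. The hypotheses are the original ones: weak convergence or a moment bound, a continuity condition, and separation of the optimal directions. For halfspace depth, one further hypothesis is removed and the continuity condition is needed only on bounded sets.

**Key Words:** Projection depth, halfspace depth, suprema of stochastic processes.

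**AMS subject classification:** Primary 62E20; Secondary 60F17, 62G20.

## 1 Introduction

A depth function ranks the points of $\mathbb R^d$ by how central they are for a distribution $F$. Two standard examples are the halfspace depth of Tukey (1975) and the projection depth (see Zuo, 2003). Large sample theory for estimators weighted by depth requires control of the empirical depth, uniformly in the point. Both depths are defined by optimizing over directions, so this is a question about a family of suprema.

Massé (2004) studied the Tukey depth process and showed that it can fail to converge weakly although its marginals converge. Arcones, Cui and Zuo (2006), hereafter ACZ, gave a general theorem on suprema (their Theorem 2.1) and deduced limit theorems for two depth processes (their Theorems 3.3 and 4.1). Their proof passes to almost surely convergent versions of the processes and splits each supremum into a near and a far part. Each application then needs a tail estimate and a reduction to bounded sets.

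The other established route is the directional delta method of Shapiro (1991) and Dümbgen (1993). Römisch (2004), Fang and Santos (2019) and Cárcamo et al. (2020) compute the required derivative of a single supremum. For a family of suprema this derivative need not exist in the uniform norm (Firpo et al., 2021, Example D). One must therefore first prove uniform differentiability and then invoke the delta method, which rests on the extended continuous mapping theorem.

The paper proceeds as follows. In Section 2, we treat the general theorem. We express its error term as $R_{\sqrt n}(W_n)$, where $W_n$ converges weakly and $R_t$ is continuous and nonincreasing in $t$. We may then hold $t$ fixed and apply the definition of weak convergence. The penalized supremum inside $R_t$ is the difference quotient used by Cárcamo et al. (2020, equation (2.4)). Its monotonicity is a classical property of convex functions (Rockafellar, 1970, Theorem 23.1), and the device of holding $t$ fixed comes from the proof of Dini's theorem. Our contribution is to let this monotonicity replace the representation theorem and the delta method.

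In Section 3, we obtain the limit of the projection depth process

$$\{G_n(x):=n^{1/2}(PD(x,F_n)-PD(x,F)):x\in K\}\tag{1.1}$$

under the conditions of ACZ on the location and scale functionals and on the set $K$. A weight lets us treat an unbounded $K$ in one step.

Section 4 concerns the generalized halfspace depth process

$$\{H_n(x):=n^{1/2}(GHD(x,h,F_n)-GHD(x,h,F)):x\in K\}.\tag{1.2}$$

We assume a square integrable envelope, together with continuity and separation conditions on bounded subsets of $K$. These assumptions are weaker than those of ACZ. All proofs are in Appendix A.

## 2 Convergence of suprema of stochastic processes

Processes are viewed as maps into a space $l_\infty$ of bounded functions, with norm $\|\cdot\|_\infty$. As in van der Vaart and Wellner (1996), $W_n\xrightarrow{w}W$ means that $W$ is Borel measurable and $E^*f(W_n)\to Ef(W)$ for every bounded continuous $f$. Convergence in probability refers to outer probability.

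We use two basic facts from that book. Continuous maps preserve weak convergence (Theorem 1.3.6). Adding a term whose norm tends to zero in probability does not change a weak limit (Lemma 1.10.2).

Let $K$ be a set, $T$ a metric space, $Y:K\times T\to\mathbb R$ a function, and $Y_n$ a sequence of stochastic processes indexed by $K\times T$. Put

$$L(x)=\sup_{u\in T}Y(x,u),\qquad \Delta(x,u)=L(x)-Y(x,u),$$

$$u(x)=\{u:\Delta(x,u)=0\},\qquad u(x,\delta)=\{u:\operatorname{dist}(u,u(x))\le\delta\}.$$

For $w\in l_\infty(K\times T)$, write $\Phi w(x)=\sup_{u\in u(x)}w(x,u)$. Finally, let

$$W_n=n^{1/2}(Y_n-Y),\qquad D_n(x)=n^{1/2}\Big(\sup_{u\in T}Y_n(x,u)-L(x)\Big).$$

**Theorem 2.1** (ACZ, Theorem 2.1). *Suppose that:*

*(i) $u(x)\ne\emptyset$ for each $x\in K$.*

*(ii) $W_n\xrightarrow{w}W$ in $l_\infty(K\times T)$.*

*(iii) For each $\delta>0$, $\ \inf_{x\in K}\inf_{u\notin u(x,\delta)}\Delta(x,u)>0$.*

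*(iv) As $\delta\to0$,*

$$\omega_\delta:=\sup_{x\in K}\Big|\sup_{u\in u(x,\delta)}W(x,u)-\Phi W(x)\Big|\xrightarrow{\Pr}0 .$$

*Then $D_n\xrightarrow{w}\Phi W$ in $l_\infty(K)$.*

Conditions (iii) and (iv) serve only to ensure that $W$ is asymptotically no larger at near-maximizers of $Y$ than its supremum over the exact maximizers. We prove the theorem in the following form, which also suits unbounded index sets.

**Lemma 2.1.** *Assume (i) and (ii). Suppose that almost every path $w$ of $W$ satisfies*

$$\liminf_{k\to\infty}\big(w(x_k,u_k)-\Phi w(x_k)\big)\le0\quad\text{whenever }\Delta(x_k,u_k)\to0.\tag{2.1}$$

*Then $\|D_n-\Phi W_n\|_\infty\xrightarrow{\Pr}0$ and $D_n\xrightarrow{w}\Phi W$.*

## 3 The projection depth process

From now on, $T$ is the unit sphere of $\mathbb R^d$, $K\subset\mathbb R^d$, $X$ has distribution $F$, and $F_n$ is the empirical distribution of $n$ independent copies of $X$. Let $\mu$ and $\sigma$ be univariate location and scale functionals, with the usual affine equivariance.

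We write $\mu(u)$ and $\sigma(u)$ for their values at the law of $u'X$, and $\mu_n(u)$ and $\sigma_n(u)$ for their values at the projected sample. Define

$$g(x,u)=\frac{\mu(u)-u'x}{\sigma(u)},\qquad O(x)=\sup_{u\in T}g(x,u),\qquad PD(x,F)=\frac1{1+O(x)}.$$

Define $g_n$, $O_n$ and $PD(x,F_n)$ in the same way from $\mu_n$ and $\sigma_n$. Equivariance gives $g(x,-u)=-g(x,u)$, so $|g(x,u)|\le O(x)$. Let $u(x)$ be the set of maximizers of $g(x,\cdot)$. The conditions, with the labels of ACZ, are:

**(C1)′** $\mu(u)$ and $\sigma(u)$ are continuous in $u$, and $\sigma(u)>0$.

**(C4)′** $n^{1/2}(\mu_n-\mu,\sigma_n-\sigma)\xrightarrow{w}(Z_\mu,Z_\sigma)$ in $l_\infty(T)\times l_\infty(T)$, and the limit has continuous paths.

**Theorem 3.1** (ACZ, Theorem 3.3). *Assume (C1)′ and (C4)′. Suppose that for all $M,\delta>0$,*

$$\inf_{x\in K,\ \|x\|\le M}\ \inf_{u\notin u(x,\delta)}\big(O(x)-g(x,u)\big)>0.\tag{3.1}$$

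*Then*

$$\{G_n(x):x\in K\}\xrightarrow{w}\Big\{-\sup_{u\in u(x)}Z(x,u):x\in K\Big\},$$

*where*

$$Z(x,u)=\frac{Z_\mu(u)-O(x)Z_\sigma(u)}{\sigma(u)(1+O(x))^2}.$$

**Corollary 3.1.** *Assume (C1)′ and (C4)′. If $K$ is closed and $u(x)$ is a singleton for each $x\in K$, then $G_n\xrightarrow{w}\{-Z(x,u(x)):x\in K\}$.*

Corollary 3.1 of ACZ is the case in which $K$ is the complement of finitely many open balls.

## 4 The generalized Tukey halfspace depth process

Let $h$ be nonnegative and nondecreasing, with $h(t)=0$ for $t<0$. Put

$$f_{x,u}(y)=h(u'(y-x)),\qquad GHD(x,h,F)=\inf_{u\in T}Ff_{x,u},$$

where $Ff=\int f\,dF$. The choice $h(t)=I(t\ge0)$ gives the Tukey depth. Let $u(x)$ be the set of minimizing directions, with the convention $\operatorname{dist}(u,\emptyset)=\infty$. We use the following conditions:

**(D1)** $E\big[\sup_{x\in K,\,u\in T}f_{x,u}(X)^2\big]<\infty$.

**(D2)′** For each $M>0$,

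$$\lim_{\delta\to0}\ \sup_{x\in K,\ \|x\|\le M}\ \sup_{\|u-v\|\le\delta}\operatorname{Var}\big(f_{x,u}(X)-f_{x,v}(X)\big)=0.$$

**(D4)** For all $M,\delta>0$,

$$\inf_{x\in K,\ \|x\|\le M}\ \inf_{u\notin u(x,\delta)}\big(Ff_{x,u}-GHD(x,h,F)\big)>0.$$

**Theorem 4.1.** *Assume (D1), (D2)′ and (D4). Then*

$$\{H_n(x):x\in K\}\xrightarrow{w}\Big\{\inf_{u\in u(x)}V_h(x,u):x\in K\Big\},$$

*where $V_h$ is a centered Gaussian process with*

$$E[V_h(x,u)V_h(z,v)]=\operatorname{Cov}(f_{x,u}(X),f_{z,v}(X)).$$

This contains Theorem 4.1 of ACZ. That theorem requires (D2)′ without the restriction $\|x\|\le M$. It also assumes a condition (D3), namely that $\sup_u\operatorname{Var}f_{x,u}(X)\to0$ as $\|x\|\to\infty$ in $K$.

**Remark 4.1.** The removal of (D3) matters for the Tukey depth. Let $d\ge2$ and suppose that hyperplanes have probability zero. By dominated convergence, $(x,u)\mapsto f_{x,u}$ is continuous into $L_2(F)$. Since $Ff_{x,u}+Ff_{x,-u}=1$ and $T$ is connected, every $x$ has a direction with $Ff_{x,u}=1/2$, and hence with variance $1/4$. So (D3) fails for every unbounded $K$, contrary to a remark in ACZ.

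On the other hand, (D1) is trivial here, and (D2)′ follows from uniform continuity on compact sets. If $K$ is closed and each $u(x)$, $x\in K$, is a singleton, the proof of Corollary 3.1 gives (D4). Theorem 4.1 thus applies to all such $K$, bounded or not. For the earlier treatment of the Tukey depth on closed sets, see Massé (2004).

## Appendix A: Proofs

**Proof of Lemma 2.1.** For $t>0$ and $w\in l_\infty(K\times T)$, let

$$R_t(w)=\sup_{x\in K,\,u\in T}\big(w(x,u)-\Phi w(x)-t\Delta(x,u)\big).$$

The map $\Phi$ is $1$-Lipschitz, so $R_t$ is $2$-Lipschitz. Also, $R_t(w)$ is nonnegative and nonincreasing in $t$. Since

$$D_n(x)=\sup_{u\in T}\big(W_n(x,u)-n^{1/2}\Delta(x,u)\big)\ge\Phi W_n(x),$$

we have the identity $\|D_n-\Phi W_n\|_\infty=R_{\sqrt n}(W_n)$. For fixed $t$, this is at most $R_t(W_n)$ once $n\ge t^2$. By the definition of weak convergence,

$$\limsup_{n\to\infty}E^*\big[1\wedge\|D_n-\Phi W_n\|_\infty\big]\le E\big[1\wedge R_t(W)\big].\tag{A.1}$$

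If $w$ satisfies (2.1), then $R_t(w)\downarrow0$ as $t\to\infty$. Otherwise there are $\varepsilon>0$ and points $(x_k,u_k)$ with

$$w(x_k,u_k)-\Phi w(x_k)>\varepsilon+k\Delta(x_k,u_k)\qquad(k\ge1).$$

The left side is at most $2\|w\|_\infty$, so $\Delta(x_k,u_k)\to0$, and (2.1) is violated.

By bounded convergence, the right side of (A.1) tends to zero as $t\to\infty$. This proves the first claim. The second follows because $\Phi W_n\xrightarrow{w}\Phi W$. □

**Proof of Theorem 2.1.** Each $\omega_\delta$ is a continuous function of $W$, and $\omega_\delta$ is monotone in $\delta$. So (iv) gives $\inf_\delta\omega_\delta=0$ almost surely. If $\Delta(x_k,u_k)\to0$, then for each $\delta$ condition (iii) puts $u_k$ in $u(x_k,\delta)$ for all large $k$. The lower limit in (2.1) is therefore at most $\inf_\delta\omega_\delta$, and Lemma 2.1 applies. □

In the two applications we verify (2.1) along a subsequence. We may therefore assume that either $(x_k)$ is bounded or $\|x_k\|\to\infty$.

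**Proof of Theorem 3.1.** By (C1)′ and compactness, $g$ and $O$ are continuous, each $u(x)$ is nonempty, and $\inf\sigma>0$. Taking $u=-x/\|x\|$ shows that $O(x)\to\infty$ as $\|x\|\to\infty$.

By (C4)′, $\|\sigma_n-\sigma\|_\infty\xrightarrow{\Pr}0$. Where $\inf\sigma_n<\frac12\inf\sigma$, we redefine $(\mu_n,\sigma_n)$ to be $(\mu,\sigma)$. This changes the processes only on sets whose outer probability tends to zero. Then

$$(a_n,b_n):=\frac{n^{1/2}(\mu_n-\mu,\ \sigma_n-\sigma)}{\sigma_n}\xrightarrow{w}(a,b):=\frac{(Z_\mu,Z_\sigma)}{\sigma}.$$

Since $\sigma_ng_n-\sigma g=\mu_n-\mu$, we have the exact identity

$$n^{1/2}(g_n-g)=a_n-gb_n.\tag{A.2}$$

We apply Lemma 2.1 with $Y=g/(1+O)^2$ and $Y_n=g_n/(1+O)^2$. The weight does not change $u(x)$. By (A.2), $W_n=\Lambda(a_n,b_n)$, where $\Lambda$ is the linear map

$$\Lambda(\alpha,\beta)(x,u)=\frac{\alpha(u)-g(x,u)\beta(u)}{(1+O(x))^2}.$$

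As $|g|\le O$,

$$|\Lambda(\alpha,\beta)(x,u)|\le\frac{\|\alpha\|_\infty+\|\beta\|_\infty}{1+O(x)}.\tag{A.3}$$

Hence $\Lambda$ is continuous, and $W_n\xrightarrow{w}W:=\Lambda(a,b)$ on all of $K\times T$. Note that $W(x,u)=Z(x,u)$ for $u\in u(x)$.

To check (2.1), let $\Delta(x_k,u_k)\to0$. If $\|x_k\|\to\infty$, both terms in (2.1) tend to zero by (A.3). If $(x_k)$ is bounded, then $O(x_k)-g(x_k,u_k)\to0$, and (3.1) provides $v_k\in u(x_k)$ with $\|u_k-v_k\|\to0$. The paths of $W$ are continuous on $\mathbb R^d\times T$, hence uniformly continuous on bounded sets, so

$$W(x_k,u_k)-\Phi W(x_k)\le W(x_k,u_k)-W(x_k,v_k)\to0.$$

The lemma gives $D_n=n^{1/2}(O_n-O)/(1+O)^2\xrightarrow{w}\Phi W$. Finally,

$$G_n=-D_n\,\frac{1+O}{1+O_n}.$$

The last factor tends to $1$ in probability, uniformly in $x$, because (A.2) gives

$$\frac{|O_n-O|}{1+O}\le n^{-1/2}\big(\|a_n\|_\infty+\|b_n\|_\infty\big).$$

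Thus $G_n\xrightarrow{w}-\Phi W$. □

**Proof of Corollary 3.1.** Suppose that (3.1) fails for some $M$ and $\delta$. Then there are $x_k\in K$ with $\|x_k\|\le M$, and $u_k\in T$, such that $\|u_k-u(x_k)\|>\delta$ and $O(x_k)-g(x_k,u_k)\to0$. Along a subsequence, $x_k\to x\in K$, $u_k\to u$ and $u(x_k)\to v$. By continuity of $O-g$, both $u$ and $v$ belong to $u(x)$. But $\|u-v\|\ge\delta$, which is a contradiction. □

**Proof of Theorem 4.1.** Like ACZ, we obtain the limit of the ordinary empirical process from Pollard's central limit theorem (Dudley, 1999, Theorem 6.3.1, with the entropy bound in van der Vaart and Wellner, 1996, Theorem 2.6.7). We use it in the following form.

> Let $\{\varphi_\theta\}$ be a VC-subgraph class with a square integrable Borel envelope. Suppose that $\theta$ ranges over a Polish space and that $(y,\theta)\mapsto\varphi_\theta(y)$ is Borel. Then $n^{1/2}(F_n-F)$, indexed by this class, converges weakly to a centered Gaussian process with the same covariances. Almost all paths of the limit are uniformly continuous for the semimetric $\operatorname{Var}^{1/2}(\varphi(X)-\psi(X))$.

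By (D1), the functions $f_{x,u}$, $x\in K$, have a square integrable Borel envelope $B$. They therefore belong to the class

$$\{y\mapsto h(u'y-s)\wedge B(y):(u,s)\in T\times\mathbb R\}.$$

This class is VC-subgraph. Indeed, finite dimensional spaces of functions are VC-subgraph, and the property is preserved by monotone transformations and by minima (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). Thus $n^{1/2}(F_n-F)f_{x,u}$ converges weakly to $V_h$ in $l_\infty(K\times T)$.

We apply Lemma 2.1 with $Y=-Ff_{x,u}$, $Y_n=-F_nf_{x,u}$ and $W=-V_h$, so that $D_n=-H_n$. Condition (i) holds, since an empty $u(x)$ would make the infimum in (D4) zero.

Let $\Delta(x_k,u_k)\to0$. By the uniform continuity of the paths, (2.1) follows once we find $v_k\in u(x_k)$ with

$$\operatorname{Var}\big(f_{x_k,u_k}(X)-f_{x_k,v_k}(X)\big)\to0.\tag{A.4}$$

If $(x_k)$ is bounded, (D4) provides $v_k\in u(x_k)$ with $\|u_k-v_k\|\to0$, and (D2)′ gives (A.4).

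If $\|x_k\|\to\infty$, then $K$ is unbounded, so $\sup_{x,u}f_{x,u}(y)=\sup h=:c$ for every $y$. By (D1), $c<\infty$. The direction $x_k/\|x_k\|$ shows that

$$GHD(x_k,h,F)\le c\Pr\{\|X\|\ge\|x_k\|\}\to0.$$

For any choice of $v_k\in u(x_k)$, the variance in (A.4) is at most

$$c\,\big(Ff_{x_k,u_k}+Ff_{x_k,v_k}\big)=c\,\big(2\,GHD(x_k,h,F)+\Delta(x_k,u_k)\big)\to0.$$

The lemma now yields $H_n\xrightarrow{w}-\Phi(-V_h)$, which is the stated limit. □
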